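# ON THE DISTANCE BETWEEN SMOOTHED AND ORDINARY EMPIRICAL PROCESSES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

Mack (1984) gave an almost sure rate for the uniform distance between a convolution-smoothed empirical process and the ordinary one. He used Stute's oscillation theorem and the Chung–Smirnov law. We prove this rate, for i.i.d. observations with a bounded density and under Mack's conditions on the scale, from one nonnegative supermartingale and two roundings to a grid. Boundedness of the density is not stated in Mack's paper, but we show that his theorem fails for every unbounded density. The same short argument gives a substitute bound for every continuous distribution function, which suffices for his weak convergence and iterated logarithm results.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a continuous distribution function (d.f.) $F$. Write $F_n$ for the empirical d.f. of the first $n$, and put $Z_n=n^{1/2}(F_n-F)$. Smoothing with a d.f. $W_n$ gives the estimate $\hat F_n(x)=n^{-1}\sum_{i\le n}W_n(x-X_i)$ and the process

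$$\hat Z_n(x)=n^{1/2}[\hat F_n(x)-E\hat F_n(x)]=\int Z_n(x-t)\,dW_n(t).\tag{1}$$

As in Mack [9], $\{W_n\}$ is called a Heaviside sequence if it converges weakly to the unit mass at 0. Let $\{a_n\}$ be positive numbers with

$$\text{(i) } a_n\downarrow0,\qquad \text{(ii) } \log\frac1{a_n}=o(na_n),\qquad \text{(iii) } \log\log n=o\Big(\log\frac1{a_n}\Big).\tag{A}$$

Set $\tau_n(a)=\int_{|t|>a}dW_n(t)$, $\tau_n=\tau_n(a_n)$ and $\theta_n=(a_n\log(1/a_n))^{1/2}$. The main result of [9], its Theorem 2, asserts that with probability one (w.p.1), in the supremum norm,

$$\|\hat Z_n-Z_n\|=O\big[\theta_n+\tau_n(\log\log n)^{1/2}\big].\tag{2}$$

This statement needs a correction. Mack assumes only that $F$ has a density, but he applies a theorem about uniform observations, and that step requires the density to be bounded. We prove (2) under (A) for every bounded density, and give a counterexample for every unbounded one. Thus (2) is obtained for exactly those densities for which Mack's statement is true.

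Mack splits the integral (1) at $|t|=a_n$, and we keep this step. The difficulty lies in the two results he then quotes: Stute's theorem [17] on the oscillation of the empirical process, and the Chung–Smirnov law (see Chung [3]). The usual proofs of such results have three stages: an exponential inequality for a supremum over a continuum, a maximal inequality in $n$, and a Borel–Cantelli argument along geometric blocks. See Mason, Shorack and Wellner [12] and Shorack and Wellner [16, Chapters 13–14]. The later approach of Einmahl and Mason [4] uses Talagrand's inequality and entropy bounds. Mason and Swanepoel [13] apply modern empirical process theory to kernel estimates of $F$.

Our proof of (2) uses one fact from probability theory: a nonnegative supermartingale is bounded w.p.1. This controls intervals with rational endpoints, and the rest is deterministic. Rounding to a grid of mesh $1/n$ gives a crude bound for intervals of length at most $h$, with a factor $(\log n)^{1/2}$. That factor is harmless on intervals of length $h/\log n$. A second rounding, at that mesh, therefore gives the correct order. Taking $h$ of order $a_n$ and $h=1$ yields the two terms of (2).

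The ingredients have earlier sources. Mixtures of exponential supermartingales go back to Ville and to Robbins [15]. Mineiro and Howard [14] combine such martingales over a sequence of grids. Hultberg, Zachariah and Ribeiro [7] sum them over cells and use dyadic exponents, as we do. These two papers allow dependent data and obtain bands for the d.f. of width about $(\log n/n)^{1/2}$ in regular cases. Howard and Ramdas [6] obtain bands of iterated logarithm width for i.i.d. data. Our first rounding is the familiar monotonicity argument, as in Bahadur [1], and the second is a single step of Kolmogorov's chaining. The orders of magnitude in Theorem 1 below are known. Our contribution is the proof, which rests on the observation that this single step is enough.

## 2. Main Results and Remarks

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. In Theorem 1, an interval means a set $I=(s,t]\subset(0,1]$, and $|I|$ is its length. Put

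$$S_n(I)=\sum_{i\le n}\big(1_I(U_i)-|I|\big),\qquad D_n(h)=\sup_{|I|\le h}|S_n(I)|.$$

**THEOREM 1.** *W.p.1 there is a finite random constant $C$ such that, for all $n\ge16$ and all $0<h\le1$,*

$$D_n(h)\le C\Big\{\Big[nh\Big(\log\frac1h+\log\log n\Big)\Big]^{1/2}+\log n\Big\}.\tag{3}$$

**PROOF OF THEOREM 1.** Call $I$ an *$m$-interval* if its endpoints are multiples of $1/m$.

*The supermartingale.* For $|\lambda|\le1$ and $p=|I|$,

$$Ee^{\lambda(1_I(U_1)-p)}=e^{-\lambda p}\,[1+p(e^\lambda-1)]\le e^{p(e^\lambda-1-\lambda)}\le e^{p\lambda^2}.$$

Hence each term of

$$M_n=\sum_{m\ge2}m^{-5}\sum_{I,\lambda}\exp\{\lambda S_n(I)-\lambda^2n|I|\}$$

is a nonnegative supermartingale. Here $I$ runs over the nonempty $m$-intervals and $\lambda$ over $\pm1,\pm2^{-1},\dots,\pm2^{-m}$. The inner sum has at most $3m^3$ terms, so $M_0<\infty$. Thus $M_n$ is itself a nonnegative supermartingale, and $\sup_nM_n<\infty$ w.p.1.

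Fix such an outcome, and choose $K\ge5$ with $m^5\sup_nM_n\le m^K$ for all $m\ge2$. We write $\ll$ for an inequality up to a factor depending only on $K$. Put $r=K\log m\ge1$. No term of $M_n$ exceeds the sum, so every $m$-interval of length at most $h$ satisfies

$$|S_n(I)|\le\lambda nh+r/\lambda,\qquad\lambda=1,2^{-1},\dots,2^{-m}.$$

If $m\ge\log n$, then $\mu=\min\{1,(r/(nh))^{1/2}\}\ge n^{-1/2}\ge2^{-m}$, so one of these $\lambda$ lies in $(\mu/2,\mu]$. For this $\lambda$ the right side is at most $3(nhr)^{1/2}+2r$. Therefore

$$|S_n(I)|\ll(nh\log m)^{1/2}+\log m\qquad\text{for $m$-intervals with } |I|\le h,\quad m\ge\log n.\tag{4}$$

Any interval is the disjoint union of an $m$-interval, possibly empty, and at most two end pieces. Each end piece lies in an $m$-interval of length $1/m$. We use this decomposition twice.

*First rounding.* Take $m=n$. If an end piece $P$ lies in the $n$-interval $J$ of length $1/n$, then $-1\le S_n(P)\le S_n(J)+1$. By (4), $|S_n(J)|\ll\log n$. Applying (4) also to the middle part, we get

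$$D_n(h)\ll(nh\log n)^{1/2}+\log n,\qquad 0<h\le1.\tag{5}$$

This already gives (3) for $h\le1/n$.

*Second rounding.* For $h>1/n$, take $m=\lceil h^{-1}\log n\rceil$. The end pieces now have length at most $h/\log n$. By (5), each contributes $\ll(nh)^{1/2}+\log n$. Applying (4) to the middle part, we get

$$D_n(h)\ll(nh\log m)^{1/2}+\log m+\log n.$$

With $L=\log(1/h)+\log\log n\ge1$ we have $\log m\le2L\le4\log n$, and (3) follows. ∎

We return to the smoothed process. Let $\omega(a)=\sup_x[F(x+a)-F(x)]$. Since a continuous d.f. is uniformly continuous, $\omega(a)\to0$ as $a\downarrow0$.

**THEOREM 2.** (a) *Let $F$ be continuous. W.p.1 there is a finite random constant $C$ such that*

$$\|\hat Z_n-Z_n\|\le C\Big\{\Big[h\Big(\log\frac1h+\log\log n\Big)\Big]^{1/2}+\tau_n(a)(\log\log n)^{1/2}+\frac{\log n}{n^{1/2}}\Big\}\tag{6}$$

*for all $n\ge16$, all d.f.'s $W_n$, all $a>0$ and all $h\in[\omega(a),1]$.*

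(b) *If $F$ has a bounded density and $\{a_n\}$ satisfies* (A), *then* (2) *holds w.p.1 for every sequence of d.f.'s $\{W_n\}$.*

The next three statements contain the corollaries of [9] and also its Theorem 1, which was derived there from Hall [5]. We write $B^\circ$ for a Brownian bridge.

**COROLLARY 1.** *If $F$ is continuous and $\{W_n\}$ is a Heaviside sequence, then $\hat Z_n$ converges weakly to $B^\circ(F)$.*

**COROLLARY 2.** *Let $F$ be continuous. On a suitable probability space there are a version of the sample and Brownian bridges $B_n^\circ$ such that, w.p.1,*

$$\|\hat Z_n-B_n^\circ(F)\|\le\|\hat Z_n-Z_n\|+O(n^{-1/2}\log n).$$

*Under the hypotheses of Theorem 2*(b), *this is $O[\theta_n+\tau_n(\log\log n)^{1/2}]$.*

**COROLLARY 3.** *If $F$ is continuous and $\{W_n\}$ is a Heaviside sequence, then w.p.1*

$$\limsup_{n\to\infty}\frac{\|\hat Z_n\|}{(\log\log n)^{1/2}}=2^{-1/2},$$

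*and for each fixed $x$, w.p.1,*

$$\limsup_{n\to\infty}\frac{\pm\hat Z_n(x)}{(2\log\log n)^{1/2}}=[F(x)(1-F(x))]^{1/2}.$$

**PROOF OF THEOREM 2.** The variables $U_i=F(X_i)$ are independent and uniform. W.p.1 no $X_i$ lies in any of the countably many maximal intervals on which $F$ is constant. Then $X_i\le x$ is equivalent to $U_i\le F(x)$, and so $n^{1/2}Z_n(x)=S_n((0,F(x)])$ for all $n$ and $x$. Hence $n^{1/2}|Z_n(x-t)-Z_n(x)|$ is at most $D_n(h)$ when $|t|\le a$, and at most $D_n(1)$ always. Integrating with respect to $W_n$, we obtain

$$n^{1/2}\|\hat Z_n-Z_n\|\le(1-\tau_n(a))\,D_n(h)+\tau_n(a)\,D_n(1).\tag{7}$$

Theorem 1 now gives (a).

For (b), let $B\ge1$ bound the density, and take $a=a_n$, $h=Ba_n$. For large $n$ we have $h\le1$ and, by (A),

$$1\le\log\log n\le\log(1/a_n)\le na_n.\tag{8}$$

The first term in the braces of (6) is then at most $(2B)^{1/2}\theta_n$. The last term is at most $2\theta_n$. Indeed, if $a_n\le n^{-1/2}$ then $n\theta_n^2\ge\log^2(1/a_n)\ge\frac14\log^2n$, and otherwise $n\theta_n^2\ge n^{1/2}\ge\frac14\log^2n$. This proves (2). ∎

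**PROOF OF THE COROLLARIES.** Each corollary uses one classical limit theorem for the unsmoothed process. None of these was used above. Note that $\tau_n(a)\to0$ for each fixed $a>0$ when $\{W_n\}$ is a Heaviside sequence.

By Donsker's theorem [2], the uniform empirical process converges weakly to $B^\circ$. In particular, $n^{-1/2}D_n(1)$ is bounded in probability, and

$$\lim_{h\downarrow0}\limsup_{n\to\infty}P\{n^{-1/2}D_n(h)>\varepsilon\}=0\qquad(\varepsilon>0).$$

Take $h=\omega(a)$ in (7), and let $n\to\infty$ and then $a\downarrow0$. We find that $\|\hat Z_n-Z_n\|\to0$ in probability, which gives Corollary 1.

Komlós, Major and Tusnády [8] provide a construction with $\|Z_n-B_n^\circ(F)\|=O(n^{-1/2}\log n)$ w.p.1. Corollary 2 follows from the triangle inequality and the bound $n^{-1/2}\log n\le2\theta_n$ just proved.

For Corollary 3, take $h=\omega(a)$ in (6). This gives

$$\limsup_{n\to\infty}(\log\log n)^{-1/2}\|\hat Z_n-Z_n\|\le C\omega(a)^{1/2}$$

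for every $a>0$, so the left side is 0. It therefore suffices to prove both assertions for $Z_n$. The second is then Khinchin's law of the iterated logarithm for Bernoulli trials. For the first, use

$$n^{1/2}\|Z_n\|\le\max_{j\le m}|S_n((0,j/m])|+D_n(1/m).$$

By Khinchin's law and Theorem 1, $\limsup_n(\log\log n)^{-1/2}\|Z_n\|\le2^{-1/2}+Cm^{-1/2}$ for every $m$. Khinchin's law at a median of $F$ gives the matching lower bound. ∎

It remains to show that the boundedness assumption in Theorem 2(b) cannot be weakened. The proofs above do not depend on this.

**THEOREM 3.** *Suppose $F$ has a density $f$ that is not essentially bounded. Let $a_n=n^{-1/3}$, and let $W_n$ be the d.f. of the unit mass at $a_n$. Then* (A) *holds and $\tau_n=0$, but $\|\hat Z_n-Z_n\|/\theta_n\to\infty$ w.p.1.*

**PROOF OF THEOREM 3.** Fix $R\ge1$ and divide the line into cells $(ja_n,(j+1)a_n]$. The step function of cell averages of $f$ converges to $f$ in $L^1$, and $\{f>2R\}$ has positive measure. So for some $c>0$ and all large $n$, at least $c/a_n$ cells have probability $p\in(Ra_n,1/2]$.

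Let $N$ count the observations among $X_1,\dots,X_n$ in one such cell, and put $y=(\log(1/a_n))^{1/2}$. The Berry–Esseen theorem bounds the error of the normal approximation to the d.f. of $N$ by $O([np(1-p)]^{-1/2})=O(a_n)$. Thus, with $\Phi$ the standard normal d.f., for large $n$ and uniformly over these cells,

$$P\{N-np>y[np(1-p)]^{1/2}\}\ge1-\Phi(y)-O(a_n)\ge a_n^{2/3}.$$

Mallows' inequality [10] states that multinomial counts satisfy $P\{N_j\le t_j\text{ for all }j\}\le\prod_jP\{N_j\le t_j\}$. Hence the probability that the displayed event occurs in none of the cells is at most $\exp(-cn^{1/9})$, which is summable.

At the right endpoint $x$ of a cell, $N-np=n^{1/2}[Z_n(x)-\hat Z_n(x)]$. By the Borel–Cantelli lemma, w.p.1 we have $\|\hat Z_n-Z_n\|\ge(R/2)^{1/2}\theta_n$ for all large $n$. Since $R$ is arbitrary, the theorem follows. ∎

**REMARKS.**

(a) The failure of (2) also occurs for ordinary kernels. Take $F(x)=x^{1/2}$ on $[0,1]$ and $a_n=n^{-1/3}$, and let $W_n$ be uniform on $[-a_n,a_n]$. Then $\tau_n=0$ and $Z_n(0)=0$. The variable $W_n(-X_1)=\frac12(1-X_1/a_n)_+$ is bounded and has variance asymptotic to $\frac2{15}a_n^{1/2}$. By Lindeberg's theorem, $a_n^{-1/4}\hat Z_n(0)$ has a nondegenerate normal limit, whereas $\theta_n=o(a_n^{1/4})$.

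(b) Condition (A) enters the proof of Theorem 2(b) only through (8), so no monotonicity is needed. The usual hypotheses for Stute's theorem include $na_n\uparrow\infty$ (see Mason [11]), and this monotonicity is not part of (A).

(c) We claim no novelty for the corollaries. For the Chung–Smirnov property of smoothed estimates see Winter [19] and [13]. For weak convergence in more general settings see Yukich [20] and van der Vaart [18].

## 3. Open Questions

The method leaves two matters unsettled.

(i) Theorem 1 gives the order of the oscillation, which is all that (2) requires, but not Stute's exact constant $2^{1/2}$. Can a mixture of the same kind give the sharp upper bound with an equally short proof?

(ii) For an unbounded density, (6) depends on $F$ only through $\omega$, although $F$ may be steep at just a few points. Which features of $F$ determine the exact almost sure order of $\|\hat Z_n-Z_n\|$?
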